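# The Number of Locally Optimal Loop Cutsets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Bayesian network has at most $(2+\sqrt5)^k$ locally optimal loop cutsets of size $k$, however many variables it has, and that the base $2+\sqrt5\approx4.236$ is best possible. A loop cutset is locally optimal if no vertex can be dropped from it or exchanged for a lighter one. The upper bound comes from a randomized algorithm that outputs each such cutset with probability at least $(2+\sqrt5)^{-k}$ and makes all its random choices before it sees the weights. The same constant governs the number of greedy computations needed to optimize over the cutsets of size at most $k$. For cutsets that admit no exchange at all, the exact base is $4$.

## 1. Introduction

Inference by conditioning enumerates the joint values of a set of variables, called a loop cutset, and solves a singly connected network for each of them (Pearl, 1988). The work is proportional to the product of the domain sizes in the cutset. One therefore takes the logarithm of the domain size as the weight of a vertex and seeks a light cutset. This task reduces to finding a light *feedback vertex set (FVS)* of an undirected graph, that is, a set of vertices meeting every cycle.

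Becker, Bar-Yehuda, and Geiger (2000) showed that a minimum weight FVS of size $k$ can be guessed with probability $2^{-O(k)}$. Their algorithm SingleWGuessI picks vertices with probability proportional to degree. It consults the weights only to discard a vertex of degree two that has a neighbor of no greater weight. Consequently, its analysis does not need the target to be optimal. It suffices that no vertex of the target can be dropped or exchanged for a lighter one. We call such a set *locally optimal*.

An algorithm that outputs each member of a family with probability at least $p$ proves that the family has at most $1/p$ members. Minimum cuts are counted in this way by Karger and Stein (1996). Thus the number of locally optimal loop cutsets of size $k$ is bounded in terms of $k$ alone, although a network with $n$ vertices can have about $(n/k)^k$ minimal ones. How large can this number be?

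We have not found this question in the literature, but upper bounds can be read from earlier work. Guo, Gramm, Hüffner, Niedermeier, and Wernicke (2006) cover the minimal FVSs of size at most $k$ by products of disjoint vertex sets, and each product contains at most one local optimum. Up to polynomial factors, the number of products was reduced to $23.1^k$ by Misra, Philip, Raman, Saurabh, and Sikdar (2012), and to $13^k$ by Saito and Tamura (2026), whose products may include nonminimal sets. The algorithm of Becker et al. gives $8^k$. (Their paper states the constant 6, which we correct in Section 3.2.) The base 8 also appears in a recent randomized algorithm for the exact weight problem (Kundu et al., 2026).

In this paper we determine the base. Throughout, let
$$\lambda=2+\sqrt5 .$$
We prove that the largest possible number of locally optimal loop cutsets of size $k$ lies between
$$\lambda^k\,2^{-O(k\log\log k/\log k)}\qquad\text{and}\qquad\lambda^k .$$
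The same holds for FVSs. Our algorithm lists all of them in $O((c+k)\lambda^k k(n+m))$ steps with probability at least $1-e^{-c}$, where $m$ is the number of edges and $c\ge1$ is chosen by the user. By the lower bound, no listing algorithm has a smaller base. This conclusion needs no complexity assumption.

Finding a single optimum is an easier task, for which smaller bases are known (Agrawal, Kolay, Lokshtanov, & Saurabh, 2016; Li & Nederlof, 2020). We do not improve on those algorithms.

Section 2 gives the definitions and the reductions between networks and graphs. Section 3 presents the algorithms and the upper bounds. Section 4 constructs networks that attain the bounds, and Section 5 discusses what remains open.

## 2. Background: Local Optima

The structure of a Bayesian network is a directed acyclic graph $D$. A *loop* is a cycle of the underlying undirected graph. A vertex of a loop is *allowed* unless both of its edges on the loop point into it. A *loop cutset* contains an allowed vertex of every loop.

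Undirected graphs may have parallel edges but no self-loops, and degrees count edges. We write $A+v$ and $A-v$ for adding and removing an element. Weights are positive, and ties are broken by a fixed rule, so that "lighter than" is a linear order on the vertices.

Let $F$ be a FVS. An *exchange* is a pair $u\in F$, $v\notin F$ such that $F-u+v$ is a FVS. An inclusion-minimal FVS is *locally optimal* if it has no exchange with $v$ lighter than $u$. It is *isolated* if it has no exchange at all. The same terms apply to loop cutsets. Some lightest FVS of size at most $k$ is locally optimal, provided a FVS of that size exists: among the lightest ones, take one whose positions in the linear order have the least sum.

Two constructions connect the problems. The *splitting graph* $D_s$ has an edge $v_{\rm in}v_{\rm out}$ for each vertex $v$ of $D$ and an edge $u_{\rm out}v_{\rm in}$ for each arc $u\to v$. It is simple and bipartite. A set $S$ is a loop cutset of $D$ if and only if $S_{\rm out}=\{v_{\rm out}:v\in S\}$ is a FVS of $D_s$ (Bar-Yehuda, Geiger, Naor, & Roth, 1998). We order the out-vertices as in $D$ and make the in-vertices heavier than all of them.

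Conversely, a graph $G=(V,E)$ defines a network $D(G)$ on $V\cup E$, in which each edge is a child of its two endpoints. Any linear order on $V$ is realized by the domain sizes $2,3,\dots,|V|+1$.

**Lemma 1** *a) If $S$ is a locally optimal loop cutset of $D$, then $S_{\rm out}$ is a locally optimal FVS of $D_s$.*

*b) The locally optimal loop cutsets of $D(G)$ are the locally optimal FVSs of $G$.*

**Proof.** Part (a) holds because every vertex lighter than an out-vertex is an out-vertex. For (b), the loops of $D(G)$ correspond to the cycles of $G$, and their allowed vertices are those in $V$. So $S$ is a loop cutset exactly when $S\cap V$ is a FVS. A member of $E$ can therefore neither belong to a minimal cutset nor enter one by an exchange. □

## 3. Algorithms for Listing Local Optima

We split a minimal FVS into a part that must be guessed and a part that can be found greedily. Section 3.1 describes the split, and Sections 3.2 and 3.3 use it.

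Several ingredients are known. Fujito (1996) measures a vertex by the drop in cycle rank that its removal causes. Matroids are applied to vertices of low degree by Ueno, Kajitani, and Gotoh (1988) and by Cao, Chen, and Liu (2015). Shifted degrees are used for sampling by Li and Nederlof (2020) and for analyzing branching by Iwata and Kobayashi (2019).

### 3.1 Seeds and Completions

Fix $G=(V,E)$. For $A\subseteq V$, let $Z_A$ be the cycle space of $G-A$, that is, the vector space over $GF(2)$ of its edge sets with all degrees even. Its dimension $r(A)$ is the *cycle rank* of $G-A$: the number of edges, minus the number of vertices, plus the number of components. Thus $A$ is a FVS exactly when $r(A)=0$. The *gain* of a vertex $v\notin A$ is
$$g_A(v)=r(A)-r(A+v).$$
It equals the degree of $v$ in $G-A$ minus the number of blocks of $G-A$ with an edge at $v$. So all gains for a given $A$ can be computed in linear time. The *core* of a graph is what remains after vertices of degree at most one are repeatedly removed.

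**Lemma 2** *a) If $A\subseteq A'$ and $v\notin A'$, then $g_{A'}(v)\le g_A(v)$.*

*b) Suppose $r(A)\ge1$. Let $K$ be the core of $G-A$ and let $d$ denote degrees in $K$. Every vertex $v$ of positive gain lies in $K$ and satisfies $d(v)\ge g_A(v)+1$. Moreover,*
$$\sum_{v\in K}(d(v)-2)\le 2r(A)-2 .$$

**Proof.** Project $Z_A$ onto the coordinates of the edges at $v$. The kernel is $Z_{A+v}$, so the image has dimension $g_A(v)$. Part (a) follows from $Z_{A'}\subseteq Z_A$.

Each member of $Z_A$ lies in $K$ and has an even number of edges at $v$. Hence the image is zero if $v\notin K$, and has dimension at most $d(v)-1$ otherwise. Finally, $K$ has cycle rank $r(A)$ and at least one component, so the sum equals $2|E(K)|-2|V(K)|\le2r(A)-2$. □

A set $B\subseteq V$ is a *seed* if $g_{B-v}(v)\ge2$ for every $v\in B$. Its *order* is $|B|+r(B)$. For any $B\subseteq V$, let
$$L_B=\{v\notin B: g_B(v)=1\}.$$
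A *completion* of $B$ is a FVS of the form $B\cup C$ with $C\subseteq L_B$ and $|C|=r(B)$.

**Lemma 3** *Every minimal FVS $F$ is a completion of a seed of order $|F|$.*

**Proof.** By minimality and Lemma 2(a),
$$g_A(u)\ge1\quad\text{whenever } u\in F \text{ and } A\subseteq F-u. \tag{1}$$
Choose an inclusion-minimal $B\subseteq F$ with $F\setminus B\subseteq L_B$. Such a set exists because $F$ itself satisfies the condition.

Suppose $B$ is not a seed. Then $g_A(v)=1$ for some $v\in B$, where $A=B-v$. For $u\in F\setminus B$, removing $u$ and $v$ in the two possible orders gives
$$g_A(u)+g_{A+u}(v)=g_A(v)+g_B(u)=2 .$$
Both terms on the left are positive by (1), so $g_A(u)=1$. Thus $F\setminus A\subseteq L_A$, contrary to the choice of $B$.

Now remove the vertices of $F\setminus B$ from $G-B$ one at a time. By (1) and Lemma 2(a), each lowers the rank by exactly one. Hence $|F\setminus B|=r(B)$. □

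A seed is completed as follows.

**ALGORITHM Complete(G, B)**

**Input:** *A weighted graph $G$ and a set of vertices $B$.*
**Output:** *A completion of $B$, or "Fail".*

1. Compute $L_B$ and set $F\leftarrow B$.
2. **While** some vertex of $L_B$ lies on a cycle of $G-F$, add the lightest such vertex to $F$.
3. **If** $G-F$ is a forest **then Return** $F$, **else Return** "Fail".

We use a standard fact about a matroid with linearly ordered elements: the greedy basis is the only basis in which no element can be exchanged for a lighter one.

**Lemma 4** *If $B$ has a completion, then its completions are the bases of a matroid on $V$, and* Complete$(G,B)$ *returns the greedy basis. No other completion of $B$ is locally optimal.*

**Proof.** For $v\in L_B$, the space $Z_{B+v}$ is the kernel of a nonzero linear functional $f_v$ on $Z_B$. For $C\subseteq L_B$ we have $Z_{B\cup C}=\bigcap_{v\in C}\ker f_v$. So $B\cup C$ is a completion exactly when $(f_v)_{v\in C}$ is a basis of the dual space of $Z_B$. This defines a matroid in which every basis contains $B$.

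A vertex $v\in L_B\setminus C$ lies on a cycle of $G-(B\cup C)$ exactly when $f_v$ is outside the span of $(f_u)_{u\in C}$. Step 2 is therefore the greedy algorithm. The last claim follows from the fact above. □

### 3.2 The Guessing Algorithm

We first show by an example what guessing by degree achieves. Take a path $x_1,\dots,x_h$ with $h\ge5$. Join a vertex $f$ to every $x_i$, using two parallel edges for each of $x_1$ and $x_h$. Subdivide every edge. Give the new vertices weight 1 and the others weight 2. The cycle rank is $h+1$, and every vertex except $f$ has gain at most its weight, so $\{f\}$ is the unique lightest FVS.

No reduction of SingleWGuessI applies to this graph. It has $h+2$ edges at $f$ and $3h$ other edges. Lemma 4 of Becker et al. (2000) bounds the second number by twice the first, so that lemma fails here. Its proof omits the edges created when an edge leaving the FVS is subdivided. Counting them changes the factor from 2 to 3 and the guarantee from $6^{-k}$ to $8^{-k}$. This is tight: on $k$ disjoint copies of the example, SingleWGuessI succeeds with probability $((h+2)/(8h+4))^k$.

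Our algorithm guesses only a seed, and never picks a vertex of degree two. Define
$$N(a,b)=\prod_{i=1}^{a}\frac{4i+2b-2}{i},\qquad U_k=\sum_{a+b=k}N(a,b).$$

**ALGORITHM GuessSeed(G, k)**

**Input:** *A graph $G$, without weights, and an integer $k\ge0$.*
**Output:** *A set $B$ with $|B|+r(B)=k$, or "Fail".*

1. Pick $a\in\{0,\dots,k\}$ with probability $N(a,k-a)/U_k$, and set $B\leftarrow\emptyset$.
2. **Repeat** $a$ **times**
   - Compute the core $K$ of $G-B$, with degrees $d$.
   - **If** $K$ has no vertex of degree at least 3 **then Return** "Fail".
   - Pick $v\in K$ with probability proportional to $d(v)-2$, and add it to $B$.
3. **If** $r(B)=k-a$ **then Return** $B$, **else Return** "Fail".

A *trial* is a call to GuessSeed followed, unless it fails, by a call to Complete.

**Theorem 5** *Let $G$ be a weighted graph with $n$ vertices and $m$ edges, and let $k,c\ge1$.*

*a) A trial takes $O(k(n+m))$ steps and outputs any given locally optimal FVS of size $k$ with probability at least $\lambda^{-k}$. Hence there are at most $\lambda^k$ such sets.*

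*b) All of them can be listed in $O((c+k)\lambda^k k(n+m))$ steps with probability at least $1-e^{-c}$.*

*c) The isolated FVSs satisfy $\sum_F\binom{2|F|}{|F|}^{-1}\le1$. Hence at most $\binom{2k}{k}$ of them have size $k$.*

*The same statements hold for the loop cutsets of a Bayesian network.*

Two lemmas precede the proof.

**Lemma 6** *Let $B$ be a seed with $|B|=a$ and $r(B)=b$. The first $a$ rounds of Step 2 pick exactly the vertices of $B$ with probability at least $1/N(a,b)$.*

**Proof.** Suppose the vertices picked so far form a set $A\subseteq B$, and let $i=|B\setminus A|\ge1$. Put
$$s=\sum_{v\in B\setminus A}(g_A(v)-1).$$
By Lemma 2(a), each of these gains is at least 2, so $s\ge i$. Removing the vertices of $B\setminus A$ one at a time and using Lemma 2(a) again gives $r(A)-b\le s+i$. By Lemma 2(b), the next vertex belongs to $B\setminus A$ with probability at least
$$\frac{s}{2r(A)-2}\ \ge\ \frac{s}{2s+2i+2b-2}\ \ge\ \frac{i}{4i+2b-2}.$$
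The last inequality holds because the middle expression is nondecreasing in $s$. Multiply over $i=a,\dots,1$. □

**Lemma 7** *$U_k\le\lambda^k$ for all $k\ge0$.*

**Proof.** The binomial series gives $\sum_aN(a,b)x^a=(1-4x)^{-(b+1)/2}$. Therefore
$$U(x)=\sum_kU_kx^k=\sum_{b\ge0}x^b(1-4x)^{-(b+1)/2}=\frac1{\sqrt{1-4x}-x},$$
and so
$$(1-4x-x^2)\,U(x)=\sqrt{1-4x}+x=1-x-2x^2-4x^3-\cdots .$$
Every coefficient on the right after the first is negative. Thus $U_0=1$, $U_1=3$, and $U_k\le4U_{k-1}+U_{k-2}$ for $k\ge2$. The claim follows by induction from $\lambda^2=4\lambda+1$. □

**Proof of Theorem 5.** By Lemmas 6 and 7, every seed $B$ of order $k$ satisfies
$$\Pr[\text{GuessSeed}(G,k)=B]\ \ge\ 1/U_k\ \ge\ \lambda^{-k}. \tag{2}$$
By Lemmas 3 and 4, each locally optimal FVS of size $k$ is the output of Complete on such a seed. A trial adds at most $k$ vertices, each after a linear-time computation. This proves (a).

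For (b), run $\lceil(c+2k)\lambda^k\rceil$ trials. The probability of missing some local optimum of size $k$ is at most $\lambda^ke^{-c-2k}\le e^{-c}$. Each output $F$ is tested for local optimality by computing, for each $u\in F$, the rank of $G-(F-u)$ and all gains in it. This takes $O(k(n+m))$ steps.

For (c), let $F$ be isolated and $u\in F$. If $g_{F-u}(u)=1$, then $G-(F-u)$ has exactly one cycle, and any other vertex of that cycle can replace $u$. So $F$ is a seed with $r(F)=0$. Run the rounds of Step 2 until the core has no vertex of degree at least 3. By Lemma 6, the final set is $F$ with probability at least $1/N(|F|,0)=\binom{2|F|}{|F|}^{-1}$. These events are disjoint for different $F$.

For a network, apply the algorithm to $D_s$ and discard outputs that contain an in-vertex. Lemma 1(a) gives (a) and (b). The proof of (c) also applies, because every cycle of $D_s$ has at least two out-vertices. □

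### 3.3 The Weight-Independent Algorithm

A network may be used with many different domain sizes, as when one pedigree is analyzed at many genetic markers. Since GuessSeed never reads the weights, the guessing can be done once for all of them.

A *$k$-cover* of $G$ is a collection of matroids on $V$ such that every basis is a FVS of size at most $k$, and every minimal FVS of size at most $k$ is a basis of some member. For any weights, the lightest of the greedy bases is then a lightest FVS of size at most $k$. The second requirement is necessary for this, because each minimal FVS is the unique optimum for some weights.

**Theorem 8** *For $k,c\ge1$, every graph has a $k$-cover with fewer than $\frac43\lambda^k$ members. One can be found in $O((c+k)\lambda^kk(n+m))$ steps with probability at least $1-e^{-c}$.*

**Proof.** Take the matroid of Lemma 4 for each seed of order at most $k$ that has a completion. By Lemma 3 these form a $k$-cover. By (2), the number of seeds of order at most $k$ is at most $\sum_{j\le k}\lambda^j<\frac43\lambda^k$.

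To find them, call GuessSeed$(G,j)$ a total of $\lceil(c+2k)\lambda^j\rceil$ times for each $j\le k$. Keep the distinct outputs that are seeds and on which Complete succeeds under an arbitrary order. The probability of missing a seed is less than $\frac43\lambda^ke^{-c-2k}\le e^{-c}$. □

## 4. Extremal Networks

The following theorem shows that the bases in Theorems 5 and 8 are exact.

**Theorem 9** *a) For every large $k$ there is a weighted graph with at least $\lambda^k2^{-O(k\log\log k/\log k)}$ locally optimal FVSs of size $k$. Every $k$-cover of this graph has at least that many members. There is also a Bayesian network with that many locally optimal loop cutsets of size $k$, in which no vertex has more than two parents.*

*b) Let $t=t(k)$ be a positive integer with $t=o(\log k)$. For every large $k$ there is a Bayesian network whose smallest loop cutsets have size $k$, and in which at least $4^{k-o(k)}$ of these cutsets $S$ satisfy $|S\setminus S'|>t$ for every other loop cutset $S'$ of size $k$. In particular, these cutsets are isolated.*

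We first find many candidate seeds in a cubic graph. We then merge a few vertices into one heavy vertex, which becomes the only possible replacement for a member of the seed. Logarithms are to base 2.

### 4.1 The Basic Construction

For every $\gamma\ge3$ and every even $n\ge2^{\gamma+1}$, there is a cubic graph on $n$ vertices with no cycle shorter than $\gamma$ (Erdős & Sachs, 1963). It may be taken connected. Indeed, if $xy$ and $x'y'$ lie on cycles in different components, replacing them by $xx'$ and $yy'$ joins the components and creates no cycle shorter than $\gamma$.

Let $Q$ be such a connected graph, with $n=4q$ vertices, $6q$ edges, and $\gamma=\lfloor\log n\rfloor-1$. Call $B\subseteq V(Q)$ *admissible* if it is independent and $Q-B$ has at most $n/\gamma$ components.

**Lemma 10** *For $0\le a\le q$, there are at least $4^a\binom qa2^{-n/\gamma}$ admissible sets of size $a$.*

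**Proof.** Call an orientation of $Q$ *odd* if every out-degree is 1 or 3. To obtain one, orient the edges outside a rooted spanning tree arbitrarily. Then orient the tree edges from the leaves upward, so that every vertex other than the root has odd out-degree. The root does too, because the numbers of vertices and edges are both even. Reversing a set of edges preserves oddness exactly when that set is in the cycle space. So there are $2^{2q+1}$ odd orientations.

In an odd orientation, let $P$ be the set of vertices of out-degree 3. Summing the out-degrees gives $|P|=q$. No edge enters $P$. Hence $P$ is independent, and every vertex outside $P$ has an outgoing edge to a vertex outside $P$. Each component of $Q-P$ therefore contains a cycle, so there are at most $n/\gamma$ components. Putting back vertices of $P$ creates no new component. Thus all $\binom qa$ subsets of $P$ of size $a$ are admissible.

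Conversely, fix an admissible $B$ of size $a$. Two odd orientations with $B\subseteq P$ agree on the edges at $B$, so they differ on a member of the cycle space of $Q-B$. That space has dimension at most
$$(6q-3a)-(4q-a)+n/\gamma=2q-2a+n/\gamma .$$
Double counting gives at least $2^{2q+1}\binom qa\big/2^{2q-2a+n/\gamma}$ admissible sets. □

Fix an arbitrary linear order on the edges of $Q$. For a nonempty $R\subseteq V(Q)$, form the graph $Q_R$ by subdividing every edge and then identifying the vertices of $R$ into one vertex $z$. We name each subdividing vertex after its edge and call it an *edge vertex*. The vertices of $V(Q)\setminus R$ are *old*.

In $Q_R$, the edge vertices are the lightest, in the fixed order. The old vertices follow in any order, and $z$ is the heaviest.

**Lemma 11** *Let $\ell$ be an integer with $2\le\ell<\gamma$, and let $B$ be admissible of size $a$. There are a nonempty $R\subseteq V(Q)\setminus B$ with $|R|\le2n/\ell$ and a set $C$ of $2q-2a+|R|$ edges of $Q-B$ such that:*

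*a) $Q_R-(B\cup C)$ is a tree, and each component left by removing $z$ from it has fewer than $\ell$ old vertices.*

*b) $B\cup C$ is a locally optimal FVS of $Q_R$.*

**Proof.** Let $T_0$ be the maximum spanning forest of $Q-B$ under the edge order, and root its trees. Repeatedly take a lowest vertex whose remaining subtree has at least $\ell$ vertices, put it in $R$, and discard that subtree. When no such vertex remains, add all the roots to $R$. Then $|R|\le n/\ell+n/\gamma\le2n/\ell$, and every component of $T_0-R$ has fewer than $\ell$ vertices.

Obtain an auxiliary graph $H$ from $Q-B$ by identifying $R$ into $z$, keeping all edges, including those that become self-loops. It is connected, because $R$ meets every component of $Q-B$. Let $T$ be its maximum spanning tree and let $C=E(H)\setminus E(T)$. Then
$$|C|=(6q-3a)-(4q-a-|R|)=2q-2a+|R| .$$

If an edge of $Q-B$ is outside $T_0$, its ends are joined by a path of heavier edges. That path becomes a walk in $H$, so the edge is outside $T$ as well. Hence $T-z$ is a subgraph of $T_0-R$.

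The graph $T^*=Q_R-(B\cup C)$ is the subdivision of $T$, with one pendant edge vertex for each edge of $Q$ at $B$. This proves (a).

For (b), we return one member of $B\cup C$ to $T^*$ and examine the cycles created. A vertex that replaces this member must lie on all of them.

Returning $e\in C$ creates one cycle. Since $T$ is a maximum spanning tree, $e$ is the lightest edge vertex on that cycle, and hence its lightest vertex.

Returning $u\in B$ joins it to three pendant edge vertices of $T^*$. These lie in different components of $T^*-z$. Otherwise, by (a), $Q$ would have a cycle through $u$ with at most $\ell<\gamma$ vertices. So there are three internally disjoint paths from $u$ to $z$. Only $u$ and $z$ lie on all three resulting cycles, and $z$ is heavier than $u$.

Thus no member can be dropped or exchanged for a lighter vertex. □

The graph $Q_R$ depends on $B$, but only through the small set $R$. We exploit this through the usual estimate
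$$\sum_{j\le 2n/\ell}\binom{3n/2}{j}=2^{O(n\log\ell/\ell)}, \tag{3}$$
which bounds the number of sets of at most $2n/\ell$ vertices of $Q$, and likewise of edges.

### 4.2 The Weighted Construction

**Proof of Theorem 9(a).** Let $W_j$ be the sum of $4^a\binom qa$ over all pairs $0\le a\le q$ with $2q-a=j$. Then
$$\sum_jW_jx^j=\sum_q(4x+x^2)^q=\frac1{1-4x-x^2}.$$
So $W_0=1$, $W_1=4$, and $W_j=4W_{j-1}+W_{j-2}$, which gives $W_j\ge\lambda^{j-1}$.

Put $j=k-\lceil9k/\log k\rceil$. The sum $W_j$ has at most $j+1$ terms, so we can choose $q$ and $a$ with
$$2q-a=j,\qquad 4^a\binom qa\ge\frac{\lambda^{j-1}}{j+1}.$$
Here $j/2\le q\le j$, so $k\le n\le4k$ for large $k$.

Apply Lemma 11 with $\ell=\gamma-1$ to each admissible set of size $a$. For large $k$, every resulting $R$ satisfies
$$|R|\le\frac{8k}{\log k-3}\le\frac{9k}{\log k}.$$
By Lemma 10 and (3), one set $R$ is shared by at least
$$\frac{\lambda^{j-1}}{j+1}\;2^{-n/\gamma}\;2^{-O(n\log\ell/\ell)}=\lambda^k\,2^{-O(k\log\log k/\log k)}$$
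admissible sets $B$. Each yields a locally optimal FVS of the same graph $Q_R$, of size $j+|R|\le k$. These FVSs are distinct, since their sets of old vertices differ.

Add $k-j-|R|$ disjoint triangles to the graph, and add the lightest vertex of each triangle to every one of these FVSs. They remain locally optimal and now have size $k$.

A locally optimal FVS that is a basis of a member of a $k$-cover must be its greedy basis. So each member contains at most one of them. The claim about networks follows from Lemma 1(b). □

### 4.3 The Unweighted Construction

**Proof of Theorem 9(b).** Take $a=q=k$ and $\ell=\lfloor(\gamma-1)/t\rfloor$, which tends to infinity. Lemma 11 now gives $|C|=|R|\le2n/\ell$. By (3), there are $2^{o(k)}$ possible pairs $(R,C)$. By Lemma 10, one pair is shared by a family $\mathcal B$ of at least $4^{k-o(k)}$ admissible sets of size $k$.

Let $G=Q_R-C$. For each $B\in\mathcal B$, the graph $G-B$ is a tree, to which every vertex of $B$ is joined at three distinct vertices. So $G$ is simple and has cycle rank $2k$. Every vertex other than $z$ has degree at most 3, and hence gain at most 2. A FVS avoiding $z$ therefore has at least $k$ vertices. If it has exactly $k$, then each of them has gain 2, in whatever order they are removed.

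Direct the edges of $G$ from old vertices to edge vertices, and from edge vertices to $z$. The result is acyclic. An old vertex is allowed on every loop through it, and $z$ is allowed on none. So every $B\in\mathcal B$ is a loop cutset, and $S'\setminus\{z\}$ is a FVS of $G$ for every loop cutset $S'$. It follows that the smallest loop cutsets have size $k$ and avoid $z$.

Suppose that $B\in\mathcal B$ and a loop cutset $S'$ of size $k$ satisfy $1\le|B\setminus S'|\le t$. Let $A=B\cap S'$.

We claim that $G-A-z$ is a forest. A cycle in it would pass through between 1 and $t$ vertices of $B$. Between consecutive ones it would stay in one component of $G-B-z$. By Lemma 11(a), it would be the subdivision of a cycle of $Q$ with at most $t\ell<\gamma$ vertices, which is impossible.

Let $K$ be the core of $G-A$, and let $Y$ be the set of vertices other than $z$ that have degree 3 in $K$. The sets $B\setminus A$ and $S'\setminus A$ are disjoint, nonempty FVSs of $G-A$. Their members have gain 2, so both sets lie in $Y$ by Lemma 2(b).

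Choose a tree of the forest $K-z$ that meets $Y$. Root it, and let $y$ be a vertex of $Y$ in it that is farthest from the root. At least two edges of $K$ at $y$ do not lead to a parent of $y$. Follow each of these away from $y$. The descendants of $y$ have degree 2 in $K$, so both paths end at $z$. Together they form a cycle whose only vertex in $Y$ is $y$. Both $B\setminus A$ and $S'\setminus A$ must then contain $y$, a contradiction. □

## 5. Discussion

The two constants have a common explanation. In the extremal graphs, a seed vertex removes two units of cycle rank and contributes a factor of 4. A greedily chosen vertex removes one unit and involves no choice. Two units can thus be removed by one vertex in four ways, or by two vertices in one way. This gives the equation $4x+x^2=1$, whose positive root is $1/\lambda$. Isolated cutsets have no greedily chosen vertices, and only the term $4x$ remains. The base 4 of the unweighted algorithm of Becker et al. (2000) is therefore also the exact growth rate of the number of isolated solutions.

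One may ask about larger exchanges. Call a minimal FVS *$t$-locally optimal* if it is locally optimal and no replacement of at most $t$ vertices by at most $t$ others lowers its weight. Giving $z$ weight $k+1$ and all other vertices weight 1 in Section 4.3 yields $4^{k-o(k)}$ such sets. So for every fixed $t\ge2$ the base lies between $4$ and $2+\sqrt5$. We do not know its value.

Two further questions remain. Our bounds for $t=1$ differ by a subexponential factor, whose true size we have not determined. Also, our listing algorithms are randomized, and we have not given deterministic ones with the same base.
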